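# Exact relaxations for quadratic costs on spectral factors with interpolation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a Hermitian form over the complex polynomials of degree at most $n$ whose modulus is prescribed at given points of the unit circle. The semidefinite relaxation of this problem is known to be exact for Toeplitz costs. We find all costs for which it is exact for all data. For $n\ge3$, they are the costs for which the minimum-phase factor is always a cheapest spectral factor, and those for which the maximum-phase factor always is. For any other cost, a gap appears with at most six points once a suitable Toeplitz term is added, and six cannot be replaced by five. Recognizing the exact costs is coNP-hard. For complex $m\times m$ matrix polynomials with $m\ge2$, the exact costs are those with a semidefinite displacement, and three points play the role of six.

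**Keywords:** semidefinite relaxation, non-negative polynomials, spectral factorization, interpolation constraints.

## 1 Introduction

Specifications on the magnitude of a filter $q$ are linear in the non-negative polynomial $|q|^2$. Many design problems therefore become convex when the cost is also a linear function of $|q|^2$, that is, a Toeplitz form in $q$ [14]. Hachez and Nesterov [6] studied the case of interpolation constraints. They obtained a family of quadratic programs with prescribed moduli whose semidefinite relaxation is exact, although such programs are NP-hard in general. Other quadratic costs, such as the delay or the duration of the impulse response, distinguish between the spectral factors of one polynomial. Which of them keep the relaxation exact?

Some sufficient conditions follow from known extremal properties of the minimum-phase, or outer, factor. This factor is optimal whenever the displacement of the cost, defined in (2) below, is positive semidefinite. That fact is a form of the extremality of storage functions [13]. It contains Robinson's energy-delay theorem [12], whose matrix version is in [4], and it underlies spectral factorization by semidefinite programming [10].

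On the real line, McCullough [9] proved that the outer factor maximizes the modulus of each coefficient, even among vector-valued factors. He conjectured that every Gram matrix is a convex combination of rank-one Gram matrices of the same polynomial, which would make every cost exact. The 2026 revision of [9] gives a counterexample; see [2] for the geometry of these sets of matrices. We know of no earlier characterization of the exact costs.

This article gives one. We show that every quadratic extremal property that outer factors have among scalar factors extends to vector-valued factors, in spite of that counterexample. Our main result is the converse: for $n\ge 3$, this mechanism and its mirror image account for all costs that are exact for all data. These costs form a strictly larger class than those with a semidefinite displacement. For matrix polynomials, on the other hand, the two classes coincide.

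Section 2 collects standard facts on spectral factors. Section 3 states the problem and the characterization, on the unit circle and on the real line. Section 4 contains the proof, some examples and the complexity result. Matrix polynomials are treated in Section 5, and the hardness proof is given in the Appendix.

**Notation.** The unit circle and the open unit disc are $\mathbb T$ and $\mathbb D$, and $\jmath^2=-1$. The space of complex polynomials $q=\sum_{i=0}^n q_iz^i$ is $\mathcal P_n$, and polynomials are identified with their coefficient vectors. The norms $\|q\|_1,\|q\|_2$ refer to the coefficients, and $\|q\|_\infty=\max_{\mathbb T}|q|$. A Hermitian matrix $C$ is identified with the form $C(f,g)=g^*Cf$. We write $C(q)=C(q,q)$ and $\langle C,Y\rangle=\operatorname{Trace}CY$.

## 2 Non-negative polynomials and their factors

### 2.1 Spectral factors

For $q\in\mathcal P_n$, let $q^\sharp(z)=z^n\overline{q(1/\bar z)}$, so that $|q^\sharp|=|q|$ on $\mathbb T$. This reflection is always taken in the space to which the polynomial is declared to belong. We call $q$ *outer* (minimum-phase) if it has no zero in $\mathbb D$, and *anti-outer* (maximum-phase) if $q^\sharp$ is outer.

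Let $\mathcal K$ be the set of non-zero trigonometric polynomials of degree at most $n$ that are non-negative on $\mathbb T$. A *spectral factor* of $p\in\mathcal K$ is a polynomial $q\in\mathcal P_n$ with $|q|^2=p$ on $\mathbb T$. By the Fejér–Riesz theorem, $p$ has an outer and an anti-outer factor, each unique up to a unimodular constant.

The other factors are obtained by reflecting zeros. In particular, for $a\in\mathbb D^n$, the polynomials

$$q_{I,a}(z)=\prod_{i\in I}(z-a_i)\prod_{i\notin I}(1-\bar a_iz),\qquad I\subseteq\{1,\dots,n\},\tag{1}$$

are, up to unimodular constants, all the spectral factors of one strictly positive polynomial $p_a$.

### 2.2 Toeplitz forms and Gram matrices

The *displacement* [8] of a Hermitian form $C$ on $\mathcal P_n$ is the Hermitian form

$$\Delta_C(r)=C(zr)-C(r),\qquad r\in\mathcal P_{n-1}.\tag{2}$$

It vanishes if and only if $C$ is Toeplitz. The Toeplitz forms are exactly the real linear functions of $|q|^2$. An example is $q\mapsto|q(t)|^2$ with $t\in\mathbb T$.

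The *Gram matrices* of $p\in\mathcal K$ form the compact convex set

$$\mathcal G(p)=\Big\{\sum_l u_lu_l^*:\ u_l\in\mathcal P_n,\ \sum_l|u_l|^2=p\text{ on }\mathbb T\Big\}.$$

If $p>0$ on $\mathbb T$, this set contains a positive definite matrix: add $\varepsilon I/(n+1)$ to a Gram matrix of $p-\varepsilon$. The minimization of $\langle C,Y\rangle$ over $\mathcal G(p)$ is then strictly feasible, and semidefinite duality gives the following fact.

**Proposition 2.1.** *Let $C$ be Hermitian and let $p\in\mathcal K$ be strictly positive. There exist $Y\in\mathcal G(p)$ and a Toeplitz form $T$ such that $C-T\succeq0$ and $(C-T)Y=0$.*

## 3 The optimization problem

### 3.1 Unit circle

The *data* are $k\ge1$ distinct points $z_i\in\mathbb T$ and numbers $b_i>0$. The problem of interest is

$$\inf\{C(q):\ q\in\mathcal P_n,\ |q(z_i)|^2=b_i,\ i=1,\dots,k\}.\tag{3}$$

Its relaxation allows any finite number of polynomials:

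$$\inf\Big\{\sum_lC(u_l):\ u_l\in\mathcal P_n,\ \sum_l|u_l(z_i)|^2=b_i,\ i=1,\dots,k\Big\}.\tag{4}$$

This is a semidefinite program in $Y=\sum_lu_lu_l^*$. It is called *exact* if (3) and (4) have the same value in $[-\infty,+\infty]$. If $C\succ0$, each problem attains its value whenever it is feasible.

**Theorem 3.1.** *Let $n\ge3$ and let $C$ be a Hermitian form on $\mathcal P_n$. The following statements are equivalent.*

*(a) The relaxation is exact for the cost $C$ and all data.*

*(b) The relaxation is exact for every positive definite cost $C+T$ with $T$ Toeplitz, and all data with $k\le6$.*

*(c) Either the outer factor minimizes $C$ among the spectral factors of every $p\in\mathcal K$, or the anti-outer factor does so for every $p\in\mathcal K$.*

*(d) Either $\Delta_C(r)\ge0$ for all outer $r\in\mathcal P_{n-1}$, or $\Delta_C(r)\le0$ for all anti-outer $r\in\mathcal P_{n-1}$.*

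The exact costs thus form the union of two convex cones of full dimension $(n+1)^2$. The Toeplitz costs form a space of dimension $2n+1$.

Let us relate this to the setting of [6], where $C\succ0$ and $k\le n+1$. Define $V$ by $V^*q=(q(z_i))_{i=1}^k$ and put $M=V^*C^{-1}V$. The minimum of $C(q)$ subject to $V^*q=\sigma$ is $\sigma^*M^{-1}\sigma$. Hence (3) and (4) reduce to

$$\min\{\sigma^*M^{-1}\sigma:\ |\sigma_i|^2=b_i\},\qquad \min\{\langle M^{-1},X\rangle:\ \operatorname{diag}X=b,\ X\succeq0\}.\tag{5}$$

The size of these problems does not depend on $n$. Theorem 4.4 of [6] states that their values agree when $C$ is Toeplitz. Theorem 3.1 determines which terms may be added to that objective.

**Corollary 3.2.** *Let $n\ge5$. The two values in (5) agree for every positive definite cost $C+T$ with $T$ Toeplitz, and all data with $k\le n+1$, if and only if $C$ satisfies (d).*

### 3.2 Real line

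Now let the interpolation points in (3) and (4) be real. The polynomials are still complex.

**Theorem 3.3.** *Let $n\ge3$. On the real line, the relaxation is exact for all data if and only if one of the following conditions holds:*

- *$\operatorname{Im}C(xr,r)\le0$ for all $r\in\mathcal P_{n-1}$ without zeros in the open upper half-plane;*
- *$\operatorname{Im}C(xr,r)\ge0$ for all $r\in\mathcal P_{n-1}$ without zeros in the open lower half-plane.*

*Proof.* The bijection $q\mapsto(x+\jmath)^nq\big(\frac{x-\jmath}{x+\jmath}\big)$ of $\mathcal P_n$ turns problems on $\mathbb T\setminus\{1\}$ into problems on $\mathbb R$. Outer and anti-outer polynomials become polynomials without zeros in the upper and lower half-plane, respectively. With the corresponding bijection of $\mathcal P_{n-1}$, the displacement becomes

$$C((x-\jmath)r)-C((x+\jmath)r)=-4\operatorname{Im}C(xr,r).$$

All interpolation points chosen in the proof of Theorem 3.1 can be taken different from $1$. The equivalence of (a) and (d) therefore gives the result. □

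## 4 Characterizing the exact costs

We first prove that (d) is sufficient. For the converse, we show that (b) yields an optimality certificate for some factor of each positive polynomial. We then show that the choice of this factor cannot change with the polynomial.

### 4.1 Optimality of the outer factor

The next identity is a form of Clark's decomposition [3] for a finite Blaschke product. What matters here is that all its terms are outer.

**Proposition 4.1.** *Let $0\ne q\in\mathcal P_n$ have $d$ zeros in $\mathbb D$, and let $q^\circ$ be the outer factor of $|q|^2$. There are outer polynomials $r_1,\dots,r_d\in\mathcal P_{n-1}$ such that, for every Hermitian form $C$,*

$$C(q)-C(q^\circ)=\sum_{l=1}^d\Delta_C(r_l).$$

*Proof.* We may assume $d\ge1$. Write $q=gh$, where $h\in\mathcal P_d$ is monic and carries the zeros in $\mathbb D$. We may take $q^\circ=gh^\sharp$.

The Blaschke product $B=h/h^\sharp$ satisfies $|B|<1$ in $\mathbb D$, and takes the value $1$ at $d$ distinct points $\zeta_l\in\mathbb T$. Put $u=q^\circ+q$ and $v=q^\circ-q$. The Herglotz representation reads

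$$\frac uv=\frac{1+B}{1-B}=\jmath\gamma+\sum_{l=1}^dc_l\frac{\zeta_l+z}{\zeta_l-z},\qquad\gamma\in\mathbb R,\quad c_l>0.$$

The polynomial $v=q^\circ(1-B)$ is outer and vanishes at each $\zeta_l$. Thus $r_l=\sqrt{c_l}\,v/(\zeta_l-z)$ is an outer element of $\mathcal P_{n-1}$. Finally,

$$C(q^\circ)-C(q)=\operatorname{Re}C(u,v)=\sum_l\operatorname{Re}C\big((\zeta_l+z)r_l,(\zeta_l-z)r_l\big)=-\sum_l\Delta_C(r_l).\qquad\square$$

We shall apply this to the delay $D(q)=\sum_ii|q_i|^2$, whose displacement is $\|r\|_2^2$.

**Theorem 4.2.** *For $n\ge1$, the following statements are equivalent.*

*(i) For every $p\in\mathcal K$, the outer factor minimizes $C$ among the spectral factors of $p$.*

*(ii) $\Delta_C(r)\ge0$ for all outer $r\in\mathcal P_{n-1}$.*

*(iii) For every $p\in\mathcal K$, the outer factor $q^\circ$ satisfies $C(q^\circ)\le\langle C,Y\rangle$ for all $Y\in\mathcal G(p)$.*

*Proof.* Clearly (iii) implies (i). Comparing the factors $r$ and $zr$ shows that (i) implies (ii).

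Assume (ii). Among the minimizers of $\langle C,\cdot\rangle$ on $\mathcal G(p)$, choose $Y$ with the least value of $\langle D,Y\rangle$. Suppose that its range contains a non-zero polynomial $u$ that is not outer. For small $\varepsilon>0$,

$$Y'=Y-\varepsilon uu^*+\varepsilon u^\circ(u^\circ)^*\in\mathcal G(p).$$

Proposition 4.1 gives $\langle C,Y'\rangle\le\langle C,Y\rangle$ and $\langle D,Y'\rangle<\langle D,Y\rangle$, a contradiction.

Every non-zero element of the range is therefore outer. Since a space of dimension two contains a non-zero polynomial vanishing at the origin, $Y$ has rank one. Hence $Y=q^\circ(q^\circ)^*$. □

*Remark.* The form $q\mapsto C(q^\sharp)$ has displacement $r\mapsto-\Delta_C(r^\sharp)$. Theorem 4.2 thus has a mirror image for anti-outer factors, with the second alternative of (d) in place of (ii).

### 4.2 Six interpolation constraints

**Proposition 4.3.** *Assume (b). Let $S=C-T\succeq0$ with $T$ Toeplitz, and let $W=\ker S$. For all $u_1,\dots,u_s\in W$, there is $q\in W$ such that $|q|^2=\sum_l|u_l|^2$ on $\mathbb T$.*

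*Proof.* We may assume $d=\dim W\ge2$. Evaluations on $\mathbb T$ span the dual of $W$. We can thus choose points $t_1,\dots,t_d\in\mathbb T$ and a basis $w_1,\dots,w_d$ of $W$ such that $w_i(t_j)\ne0$ exactly when $i=j$. Choose $t_0\in\mathbb T$ where no $w_i$ vanishes, and rescale the basis so that $w_i(t_0)=1$ for all $i$.

*Step 1: a consequence of (b).* Let $J\subseteq\{1,\dots,d\}$. Let $Z\subset\mathbb T$ be a set of at most six points that contains $\{t_j:j\in J\}$ and on which $b(t)=\sum_{j\in J}|w_j(t)|^2$ is positive. The form

$$S_J(q)=S(q)+\sum_{j\notin J}|q(t_j)|^2$$

is positive semidefinite, with kernel $\operatorname{span}\{w_j:j\in J\}$. Hence the cost $S_J(q)+\sum_{t\in Z}|q(t)|^2$ is positive definite. It differs from $C$ by a Toeplitz form.

For this cost and the data $b(t)$, $t\in Z$, the family $(w_j)_{j\in J}$ is feasible in (4), with value $\sum_{t\in Z}b(t)$. By (b), some feasible $q$ in (3) has $S_J(q)=0$. Write $q=\sum_{j\in J}\alpha_jw_j$. The constraints at the points $t_j$ give $|\alpha_j|=1$, and therefore

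$$\sum_{i,j\in J,\ i<j}\operatorname{Re}\big(\alpha_i\bar\alpha_j\,w_i(t)\overline{w_j(t)}\big)=0,\qquad t\in Z.\tag{6}$$

*Step 2: each $w_i\bar w_j$ is real on $\mathbb T$.* Take $J=\{i,j\}$ and $Z=\{t_i,t_j,t_0,t\}$, where $w_i(t)w_j(t)\ne0$. Equation (6) at $t_0$ gives $\alpha_i\bar\alpha_j=\pm\jmath$. At $t$, it then shows that $w_i(t)\overline{w_j(t)}$ is real.

*Step 3: for distinct $i,j,l$, the real functions $w_i\bar w_j$, $w_i\bar w_l$, $w_j\bar w_l$ are linearly dependent on $\mathbb T$.* Otherwise there are three points at which their values form a non-singular matrix. Take $J=\{i,j,l\}$, and let $Z$ consist of these points and $t_i,t_j,t_l$. Then (6) gives

$$\operatorname{Re}\alpha_i\bar\alpha_j=\operatorname{Re}\alpha_i\bar\alpha_l=\operatorname{Re}\alpha_j\bar\alpha_l=0.$$

This is impossible, since the plane does not contain three pairwise orthogonal unit vectors.

*Step 4: the structure of $W$.* We follow the classical parametrization of a rational normal curve through the coordinate points [7]. Outside a finite subset of $\mathbb T$, the functions $w_1/w_j$ are real by Step 2, and $w_i\bar w_j=|w_1|^2(w_i/w_1)(w_j/w_1)$. By Step 3, any three of the functions $w_1/w_j$ are therefore linearly dependent.

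The functions $1$ and $\xi=w_1/w_2$ are independent. Hence $w_1/w_j=L_j(\xi)$ for real polynomials $L_j$ of degree at most one. With $G=w_1/\prod_iL_i(\xi)$, we get $w_j=G\prod_{i\ne j}L_i(\xi)$. Comparing dimensions yields

$$W=\{G\,h(\xi):h\in\mathcal P_{d-1}\}.$$

Write $u_l=G\,h_l(\xi)$. The polynomial $\sum_l|h_l(x)|^2$ is non-negative on $\mathbb R$, so it equals $|h(x)|^2$ for some $h\in\mathcal P_{d-1}$. As $\xi$ is real on $\mathbb T$, the polynomial $q=G\,h(\xi)$ has the required modulus. □

### 4.3 The optimal factor does not switch

**Proposition 4.4.** *Let $n\ge3$. Suppose that, for every strictly positive $p\in\mathcal K$, there are a Toeplitz form $T\preceq C$ and a spectral factor $q$ of $p$ with $C(q)=T(q)$. Then (d) holds.*

*Proof.* With the notation (1), put $f_I(a)=C(q_{I,a})$ and $v(a)=\min_If_I(a)$. Each $f_I$ is a real-valued polynomial of degree at most one in each of the $2n$ variables $a_i,\bar a_i$.

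*Step 1: ties are tangential.* Fix $a^0\in\mathbb D^n$ and take the form $T$ associated with $p_{a^0}$. The polynomial $\varphi(a)=T(q_{I,a})$ does not depend on $I$. It satisfies $\varphi\le f_I$ everywhere and $\varphi(a^0)=v(a^0)$. Thus every $f_I$ that attains the minimum at $a^0$ has the same gradient as $\varphi$ at that point.

*Step 2: one polynomial is minimal everywhere.* Suppose that $F=f_I-f_J$ is not the zero polynomial. It is square-free over $\mathbb C$, since a repeated factor would give degree at least two in some variable. The complex variety $\{F=0,\ \nabla F=0\}\subset\mathbb C^{2n}$ thus has dimension at most $2n-2$. The same bound holds for the real dimension of its set of real points.

Remove these finitely many real algebraic sets from $\mathbb D^n$. They have codimension at least two, so the remaining open set is connected and dense. By Step 1, exactly one of the distinct polynomials $f_I$ is minimal at each of its points. This polynomial is locally the same, hence the same throughout. By continuity, $v=f_I$ on $\mathbb D^n$ for a fixed $I$.

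*Step 3: the extreme choices.* If $I=\emptyset$, the inequality $f_{\{1\}}\ge f_\emptyset$ at $a_1=0$ reads $\Delta_C(r)\ge0$ for $r=\prod_{i\ge2}(1-\bar a_iz)$. Scaling and taking limits gives the first alternative of (d). In the same way, $I=\{1,\dots,n\}$ gives the second.

*Step 4: the mixed choices.* Otherwise we may assume $1\in I$ and $2\notin I$. The function $v$ is invariant under permutations of $a_1,\dots,a_n$. So is the polynomial $f_I$, on all of $\mathbb C^n$. Exchanging $(a_1,a_2)=(\alpha,0)$ with $(0,\alpha)$ gives

$$C(zg-\alpha g)=C(zg-\bar\alpha z^2g),\qquad\alpha\in\mathbb C,$$

where $g$ is the product of the other $n-2$ factors in (1). Multiples of such products are dense in $\mathcal P_{n-2}$. Comparing the terms in $|\alpha|^2$ and in $\bar\alpha$, we obtain

$$\Delta_C(zg)+\Delta_C(g)=0,\qquad\Delta_C(zg,g)=0,\qquad g\in\mathcal P_{n-2}.\tag{7}$$

By polarization, the second identity gives $\Delta_C(z^i,z^j)=0$ for $1\le i\le n-1$ and $0\le j\le n-2$. As $\Delta_C$ is Hermitian, only its entries $\Delta_C(1)$ and $\Delta_C(z^{n-1})$ can be non-zero. Since $n\ge3$, the first identity with $g=1$ and $g=z^{n-2}$ shows that they vanish too. Thus $\Delta_C=0$, and (d) holds. □

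*Proof of Theorem 3.1.* Theorem 4.2 and its mirror image show that (c) and (d) are equivalent. They also show that (d) implies (a), since a feasible family $(u_l)$ can then be replaced by a spectral factor of $\sum_l|u_l|^2$ at no extra cost.

Assume (a). Let $(u_l)$ be feasible in some instance of (4), and put $p=\sum_l|u_l|^2$. The values of $p$ at $2n+1$ points where it is positive determine $p$. Applying (a) to these data gives a spectral factor $q$ of $p$ with $C(q)\le\sum_lC(u_l)$. Since $T(q)=\sum_lT(u_l)$ for every Toeplitz form $T$, (b) follows.

Assume (b), and let $p>0$. Take $Y=\sum_lu_lu_l^*$ and $T$ from Proposition 2.1, so that each $u_l$ lies in $\ker(C-T)$. By Proposition 4.3, this kernel contains a spectral factor of $p$. Proposition 4.4 now gives (d). □

### 4.4 Five interpolation constraints and examples

**Proposition 4.5.** *Suppose that $C(q^\sharp)=C(q)$ for all $q\in\mathcal P_n$, that $k\le5$, and that (4) attains its value. Then (4) is exact.*

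*Proof.* Every $q$ can be written as $u+\jmath v$, with $u,v$ in the real space $\{u:u^\sharp=u\}$. Any Hermitian form $F$ invariant under $\sharp$ satisfies $F(u+\jmath v)=F(u)+F(v)$. This applies to the cost and to the constraints, so (4) is a real semidefinite program with $k$ equations.

A solvable program of this kind has a solution of rank $\rho$ with $\rho(\rho+1)/2\le k$ [1, 11]. Thus two polynomials $u,v$ suffice, and $u+\jmath v$ solves (3) with the same cost. □

**Example 4.1 (Duration of an impulse response).** Let $n\ge3$, $c\in\mathbb R$ and $C_c(q)=\sum_i(i-c)^2|q_i|^2$. Then

$$\Delta_{C_c}(r)=\sum_{i=0}^{n-1}(2i+1-2c)|r_i|^2=D(r)-D(r^\sharp)+(n-2c)\|r\|_2^2 .$$

Testing (d) on $r=1$ and $r=z^{n-1}$ shows that *minimizing* $C_c$ is exact for all data if and only if $c\le\frac12$ or $c\ge n-\frac12$.

By Proposition 4.1, $D(r)-D(r^\sharp)$ is non-positive for outer $r$ and non-negative for anti-outer $r$. So $-C_c$ satisfies the first alternative of (d) if $c\ge n/2$, and the second if $c\le n/2$. *Maximizing* $C_c$ is therefore exact for every $c$, although the displacement is indefinite for $\frac12<c<n-\frac12$.

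Finally, all forms $C_{n/2}+T$ with $T$ Toeplitz are invariant under $\sharp$. By Proposition 4.5, $C_{n/2}$ satisfies (b) with five points in place of six, while it violates (d). The number six is thus optimal for every $n\ge3$.

**Example 4.2 (Coefficients on the real line).** For $C(q)=-|q_i|^2$ with $1\le i\le n-1$, the first condition of Theorem 3.3 reads $\operatorname{Im}(r_i\bar r_{i-1})\le0$. It holds because, by the Gauss–Lucas theorem, the derivative $f$ of $r$ of order $i-1$ is zero or has no zeros in the upper half-plane, so that $\operatorname{Im}f'(0)\overline{f(0)}\le0$. Theorem 4.2 thus contains the coefficient inequality of [9].

*Remark (low degrees).* For $n=1$, (d) always holds and every cost is exact. For $n=2$, the proof above applies up to (7), which leaves $\Delta_C=\operatorname{diag}(-t,t)$. If $t\le0$, (d) holds. If $t>0$, then (d) fails and $C$ equals $-t|q_1|^2$ plus a Toeplitz form. These costs are exact by Proposition 4.5, since five values determine $p$. They are the only exact costs that violate (d).

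### 4.5 Complexity

For an exact cost, every instance of (3) reduces to a semidefinite program. Recognizing such a cost is nevertheless hard, as we prove in the Appendix.

**Theorem 4.6.** *Given $n$ and a Hermitian matrix $C$ of order $n+1$ with entries in $\mathbb Q+\jmath\mathbb Q$, it is coNP-hard to decide whether (4) is exact for all data.*

## 5 Matrix polynomials

### 5.1 The optimization problem

Let $C$ be a Hermitian form on the space $\mathcal P_n^m$ of vector polynomials. For a matrix $Q$ with columns in this space, let $C(Q)$ be the sum of the values of $C$ on the columns. Given distinct $z_i\in\mathbb T$ and complex Hermitian matrices $B_i\succ0$, consider

$$\inf\{C(Q):\ Q\in\mathcal P_n^{m\times m},\ Q(z_i)Q(z_i)^*=B_i,\ i=1,\dots,k\}.\tag{8}$$

This is the unit circle version of the problem in [6, Section 5.4], with a general cost and complex data. The relaxation allows any number of columns. The displacement is defined on $\mathcal P_{n-1}^m$ by (2). It vanishes for the block Toeplitz forms, which are the real linear functions of $QQ^*$ on $\mathbb T$.

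**Theorem 5.1.** *Let $m\ge2$ and $n\ge1$. The following statements are equivalent.*

*(a) The relaxation of (8) is exact for the cost $C$ and all data.*

*(b) It is exact for every positive definite cost $C+T$ with $T$ block Toeplitz, and all data with $k\le3$.*

*(c) $\Delta_C\succeq0$ or $\Delta_C\preceq0$.*

*Remark.* Three is optimal. For a positive definite cost and $k=2$, the reduction (5) leaves a linear function of the off-diagonal block $B_1^{1/2}KB_2^{1/2}$ of $X$, where $K$ ranges over the contractions. A unitary $K$ is optimal, and then $X$ has rank $m$. The case $k=1$ is trivial.

That (c) implies (a) is the classical extremal property recalled in the Introduction, and the argument of Theorem 4.2 proves it as well. If $\Delta_C\succeq0$, fix $QQ^*$ on $\mathbb T$ and take an optimal Gram matrix of least delay. If its rank exceeded $m$, its range would contain some $zr\ne0$. Replacing a small multiple of $zr$ by the same multiple of $r$ would lower the delay without raising the cost. The case $\Delta_C\preceq0$ is symmetric.

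That (a) implies (b) follows as in the scalar case, using $2n+1$ points where $QQ^*\succ0$. It remains to prove that (b) implies (c).

### 5.2 Three interpolation constraints

For $f,g\in\mathcal P_{n-1}^m$, let $\delta(f,g)\in\mathcal P_{2n-2}$ be the determinant of the first two rows of $[f\ \ g]$. The canonical basis of $\mathbb C^m$ is $e_1,\dots,e_m$.

**Proposition 5.2.** *If $\Delta_C$ is indefinite, there are $f,g\in\mathcal P_{n-1}^m$ such that $\Delta_C(\alpha f+\beta g)=|\alpha|^2-|\beta|^2$ for all $\alpha,\beta\in\mathbb C$, and $\delta(f,g)$ has degree $2n-2$ with all its zeros simple and on $\mathbb T$.*

*Proof.* The map $\delta(f,\cdot)$ is onto $\mathcal P_{2n-2}$ for $f=e_1+z^{n-1}e_2$. It is therefore onto for all $f$ outside a proper complex algebraic set, which has real codimension at least two. The set $\{f:\Delta_C(f)=0,\ \Delta_C(f,\cdot)\ne0\}$ is a non-empty real hypersurface. Choose $f$ in it with $\delta(f,\cdot)$ onto.

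The polynomials of degree $2n-2$ whose zeros are simple and on $\mathbb T$ span $\mathcal P_{2n-2}$, since they include a Lagrange basis. Their preimages under $\delta(f,\cdot)$ thus span $\mathcal P_{n-1}^m$. One such preimage $g$ satisfies $\Delta_C(f,g)\ne0$.

The matrix of $\Delta_C$ on $f,g$ has determinant $-|\Delta_C(f,g)|^2<0$. A change of basis in their span gives the required form, and multiplies $\delta(f,g)$ by a non-zero constant. □

*Proof that (b) implies (c).* Suppose that (b) holds and that $\Delta_C$ is indefinite. Take $f,g$ from Proposition 5.2.

*Step 1: reduction to degree one.* Choose scalar polynomials $\tau_3,\dots,\tau_m$ of degree $n$ so that the matrix

$$U=[f\ \ g\ \ \tau_3e_3\ \cdots\ \tau_me_m]$$

has a determinant $\delta(f,g)\tau_3\cdots\tau_m$ whose $mn-2$ zeros are simple and on $\mathbb T$. At each zero $\zeta$, choose $\eta_\zeta\ne0$ with $\eta_\zeta^*U(\zeta)=0$. Define the block Toeplitz form $T_0(q)=\sum_\zeta|\eta_\zeta^*q(\zeta)|^2$. Then

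$$\ker T_0=U\mathcal E,\qquad\mathcal E=\mathcal P_1\times\mathcal P_1\times\mathbb C^{m-2}.$$

The inclusion $\supseteq$ is clear. Conversely, if $T_0(q)=0$, the numerators in Cramer's rule for $U^{-1}q$ vanish at every $\zeta$, so $\det U$ divides them. The first two have degree at most $mn-1$, and the others at most $mn-2$.

*Step 2: a solution that needs $m+1$ columns.* Let

$$R_0=F_0+zG_0=[e_1\ \ \ ze_2\ \ \ ze_1-e_2\ \ \ e_3\ \cdots\ e_m].$$

Suppose that $R=F+zG$ has its columns in $\mathcal E$, that $RR^*=R_0R_0^*$ on $\mathbb T$, and that $C(UR)\le C(UR_0)$. We claim that $R$ has at least $m+1$ columns.

Put $Y=\binom FG\binom FG^*$, and define $Y_0$ likewise. Comparing coefficients in $RR^*=R_0R_0^*$ gives

$$Y=Y_0+\begin{bmatrix}-X&0\\0&X\end{bmatrix},\qquad X=GG^*-G_0G_0^*,$$

and $X$ vanishes outside its leading $2\times2$ block. The vector $\ell=\binom{e_2}{e_1}$ satisfies $Y_0\ell=0$. By the choice of $f$ and $g$,

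$$0\ge C(UR)-C(UR_0)=X_{11}-X_{22}=\ell^*Y\ell .$$

Since $Y\succeq0$, we get $Y\ell=0$, that is, $Xe_1=Xe_2=0$. Hence $X=0$ and $Y=Y_0$. This matrix has rank $m+1$, which proves the claim.

*Step 3: penalization.* Choose distinct $z_1,z_2,z_3\in\mathbb T$ where $\det U\ne0$. Let $B_i\succ0$ be the value of $UR_0R_0^*U^*$ at $z_i$, and let $T_1(q)=\sum_i\|q(z_i)\|_2^2$. By Step 1, $T_0+T_1\succ0$. Fix $\mu$ such that $C_0=C+\mu(T_0+T_1)\succ0$.

The matrix $UR_0$ is feasible for the relaxation, and $T_0(UR_0)=0$. For each $\lambda>0$, (b) thus gives a feasible square matrix $Q_\lambda$ with

$$C_0(Q_\lambda)+\lambda T_0(Q_\lambda)\le C_0(UR_0).$$

These matrices are bounded. A limit point $Q$, as $\lambda\to\infty$, is feasible and satisfies $T_0(Q)=0$ and $C_0(Q)\le C_0(UR_0)$. Hence $Q=UR$, where $R$ has $m$ columns, all in $\mathcal E$.

The trigonometric polynomials $RR^*$ and $R_0R_0^*$ have degree at most one and agree at three points, so they are equal. All block Toeplitz forms then agree on $UR$ and $UR_0$, and $C(UR)\le C(UR_0)$. This contradicts Step 2. □

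## 6 Conclusion

We have determined the quadratic costs for which interpolation of the modulus has an exact semidefinite relaxation for all data. For scalar polynomials with $n\ge3$, the criterion is a sign condition on the displacement over the outer or the anti-outer polynomials, and it is coNP-hard to test. For matrix polynomials it is semidefiniteness of the displacement, which can be tested in polynomial time. When Toeplitz terms may be added to the cost, six and three interpolation points, respectively, detect every failure. Our converse statements need the interpolation points to vary; we have not classified the costs that are exact for one fixed set of points.

## A Appendix

We prove Theorem 4.6. The quadratic function attached to each edge below is the one used in [6, Appendix], in a proof credited there to ideas of Nemirovskii. The additional ingredient is a way to express a bound on $\|s\|_\infty$ through outer polynomials.

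**Proposition A.1.** *Let $L>N$, and let $r=r_0+w+z^Ls$ be outer, where $w=\sum_{i=1}^{L-1}r_iz^i$ and $s\in\mathcal P_N$. Then*

$$(1-N/L)\|s\|_\infty\le|r_0|+2\|w\|_1 .$$

*Proof.* Reflect $r$ in $\mathcal P_{L+N}$. The function $\phi=r^\sharp/r$ is a finite Blaschke product. Modulo $z^L$, we have $r^\sharp\equiv s^\sharp+\tilde w$ with $\|\tilde w\|_1\le\|w\|_1$. Hence

$$s^\sharp\equiv\phi\,(r_0+w)-\tilde w\pmod{z^L}.$$

The Fejér mean $\sum_if_iz^i\mapsto\sum_{i<L}(1-i/L)f_iz^i$ does not increase the supremum norm, and it depends only on $f$ modulo $z^L$. Therefore $\|s^\sharp-z(s^\sharp)'/L\|_\infty\le|r_0|+2\|w\|_1$. Bernstein's inequality $\|(s^\sharp)'\|_\infty\le N\|s^\sharp\|_\infty$ completes the proof. □

*Proof of Theorem 4.6.* It is NP-complete to decide whether a connected graph with $\nu\ge2$ vertices and $\mu$ edges is 3-colourable [5]. We construct, in polynomial time, a cost that satisfies (d) exactly when the graph is not 3-colourable.

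*Step 1: a form on the polydisc.* Introduce $d=\nu+\mu$ complex variables, one for each vertex and one for each edge. Set

$$A(x)=\sum_{e=\{u,v\}}\big(|x_u-x_v|^2+|x_u-x_e|^2+|x_v-x_e|^2\big),\qquad\beta=9\mu,\qquad\gamma=\frac1{4\nu^2}.$$

By convexity, the maximum $\alpha$ of $A$ on the closed unit polydisc is attained on $\mathbb T^d$. There $A(x)=\beta-\sum_e|x_u+x_v+x_e|^2$. If the graph is 3-colourable, cube roots of unity give $\alpha=\beta$.

Conversely, suppose that $\alpha>\beta-\gamma$. At a maximizer in $\mathbb T^d$, each edge has $|x_u+x_v+x_e|<1/(2\nu)$. The angle $\theta\in[0,\pi]$ between $x_u$ and $x_v$ then satisfies $|2\cos(\theta/2)-1|<1/(2\nu)$, which implies $|\theta-2\pi/3|<1/\nu$.

Rotate $x$ so that one vertex has the value $1$. Following a spanning tree, we find each vertex within an angle $(\nu-1)/\nu$ of a cube root of unity, which we take as its colour. Adjacent vertices of the same colour would give $2\pi/3<2(\nu-1)/\nu+1/\nu<2$, which is false. Thus $\alpha\le\beta-\gamma$ if the graph is not 3-colourable.

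*Step 2: a form on polynomials.* Let $\zeta_1,\dots,\zeta_d$ be the $d$th roots of unity, let $N=2d-2$, and put $H(s)=A(s(\zeta_1),\dots,s(\zeta_d))$ for $s\in\mathcal P_N$. The Lagrange polynomials $l_i\in\mathcal P_{d-1}$ of these points satisfy $\sum_i|l_i|^2=1$ on $\mathbb T$. So $s=\sum_ix_il_i^2$ interpolates $x$ with $\|s\|_\infty=\max_i|x_i|$. It follows that

$$\max\{H(s):\|s\|_\infty\le1\}=\alpha .$$

Round $H$ to a Hermitian matrix $\hat H$ over $\mathbb Q+\jmath\mathbb Q$ such that $|\hat H(s)-H(s)|\le\frac\gamma8\|s\|_2^2\le\frac\gamma8\|s\|_\infty^2$ for all $s$.

*Step 3: the cost.* Put

$$\varepsilon=\frac{\gamma}{8\beta},\qquad L=\frac N\varepsilon,\qquad K=\frac{16\beta L}\varepsilon,\qquad n=L+N+1.$$

The last three numbers are integers bounded by a polynomial in $d$. For $r=r_0+w+z^Ls\in\mathcal P_{n-1}$, define

$$\Delta(r)=(\beta-\gamma/2)|r_0|^2+K\|w\|_2^2-\hat H(s).$$

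The recursion $C_{i+1,j+1}=C_{ij}+\Delta_{ij}$, started from a zero first row and column, gives a Hermitian matrix $C$ with $\Delta_C=\Delta$. The second alternative of (d) always fails, since $z^{n-1}+z$ is anti-outer and $\Delta(z^{n-1}+z)\ge K-\beta-\gamma/8>0$.

If the graph is 3-colourable, take $s$ with $\|s\|_\infty\le1$ and $H(s)=\beta$. Then $r=1+z^Ls$ is outer and $\Delta(r)\le-3\gamma/8$. So (d) fails.

If it is not 3-colourable, then $\hat H(s)\le(\beta-7\gamma/8)\|s\|_\infty^2$ for all $s$. For outer $r$, Proposition A.1 and the Cauchy–Schwarz inequality give

$$\|s\|_\infty^2\le\frac{|r_0|^2}{(1-\varepsilon)^3}+\frac{4L\|w\|_2^2}{\varepsilon(1-\varepsilon)^2}.$$

Moreover,

$$(\beta-\gamma/2)(1-\varepsilon)^3\ge\beta-\gamma/2-3\beta\varepsilon=\beta-7\gamma/8,\qquad K\ge\frac{4\beta L}{\varepsilon(1-\varepsilon)^2}.$$

Hence $\Delta(r)\ge0$, and (d) holds. Theorem 3.1 completes the proof. □
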